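# Context-free Recognition in Logarithmic Depth at the Cost of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped transformers can recognize every context-free language (CFL) with $O(\log N)$ loops, but the construction of Jerad et al. (2026) appends $O(N^6)$ padding symbols to an input of length $N$. For unambiguous CFLs they reduce this to $O(N^3)$ symbols, at the price of $O(\log^2 N)$ loops. Both bounds come from parallel parsing algorithms that are over thirty years old. We give a new algorithm and show that $O(\log N)$ loops and $O(N^{\omega+\varepsilon})$ padding suffice simultaneously, where $\omega<2.372$ is the exponent of matrix multiplication. This holds for all unambiguous grammars, for all grammars of polynomial ambiguity, and for an arbitrary grammar on every string whose substrings have polynomially many parses. The total work matches Valiant's serial algorithm up to a factor $N^\varepsilon$. Under the $k$-clique hypothesis, this work is optimal for polynomial ambiguity. Our main tool expresses the transitive closure of the parser's dependency graph through a constant number of cheap factors, which can be rebuilt in constant depth.

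## 1 Introduction

A transformer processes all positions of its input at once, so asking how it can handle syntax amounts to asking how well parsing parallelizes. Jerad et al. (2026) made this connection precise for *looped* and *padded* transformers, in which loops play the role of parallel time and padding symbols that of processors. They showed that logarithmically many loops suffice for every CFL. The difficulty is the padding. Their construction uses $N^6$ symbols, whereas serial recognition takes only $N^{\omega+o(1)}$ operations (Valiant, 1975).

This gap is much older than transformers. The logarithmic-depth parsers descending from Ruzzo (1980) tabulate $N^4$ *slashed items*, which are constituents with a hole, and combine them in $N^6$ ways. The logarithmic-time algorithms for unambiguous grammars also use slashed items (Rytter, 1987; Rossmanith & Rytter, 1992). Chytil et al. (1991) avoid them, but need $N^3$ processors and $O(\log^2 N)$ time. Nearly quadratic bounds are known for deterministic CFLs (Monien et al., 1993) and for unambiguous linear ones. Must logarithmic depth cost so much more than serial parsing?

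We show that it need not, unless the grammar is exponentially ambiguous. Our main algorithm computes the *entire* chart in $O(\log N)$ steps, using only $N^\varepsilon$ times the processors needed for a *single* round of CKY (Theorem 3.6). Such a round is a constant number of matrix products. We therefore obtain transformers with $O(\log N)$ loops and $O(N^{\omega+\varepsilon})$ padding (Theorems 3.9 and 4.1). Here $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le 9/4$ (OpenAI, 2026).

For unambiguous CFLs, this lowers both resources at once. It also improves the processor bound of Chytil et al. on a standard PRAM. Finally, we show that the exponent $\omega$ is conditionally optimal for the work of any recognizer of polynomially ambiguous CFLs (Proposition 4.2). Table 1 compares the bounds.

| Inputs | Padding symbols | Loops | Reference |
|---|---|---|---|
| General CFLs | $O(N^6)$ | $O(\log N)$ | Jerad et al. (2026) |
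| Unambiguous CFLs | $O(N^3)$ | $O(\log^2 N)$ | Jerad et al. (2026) |
| Unambiguous and polynomially ambiguous CFLs | $O(N^{\omega+\varepsilon})$ | $O(\log N)$ | Theorem 4.1 |
| Any CFG, on strings of polynomial spine ambiguity | $O(N^{\omega+\varepsilon})$ | $O(\log N)$ | Theorem 3.9 |

*Table 1. Resources that suffice for recognition. The constant $\varepsilon>0$ is arbitrary.*

## 2 Preliminaries

We write $w_{(i,j]}$ for the substring $w_{i+1}\cdots w_j$ of a string $w$ of length $N$. Logarithms are binary. We assume $N\ge2$, since shorter inputs can be handled by a table.

### 2.1 Context-free Grammars

A context-free grammar (CFG) $\mathcal G$ with start symbol $\mathrm S$ generates the language $L(\mathcal G)$. It is in **Chomsky normal form** (CNF) if its productions have the form $\mathrm A\to\mathrm{BC}$ or $\mathrm A\to a$, apart from a possible production for the empty string.

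The **ambiguity** of $\mathcal G$ at length $N$ is the largest number of parse trees of a string of length at most $N$. We write UCFL and polyCFL for the languages that have a grammar of ambiguity at most $1$ and at most $N^{O(1)}$, respectively. The ambiguity of a cycle-free CFG is either polynomially bounded or exponential (Wich, 2000). Thus polyCFL covers every grammar of subexponential ambiguity.

### 2.2 Transformers

We use the model of Merrill & Sabharwal (2025b) and Jerad et al. (2026). An averaging hard-attention transformer (AHAT) has constant width, logarithmic precision and multi-pre-norm. Each head averages the values at the positions of maximal score. The input is delimited by BOS and EOS, blank **padding** symbols are appended to it, and a fixed block of layers is **looped**.

An MAHAT may use both causally masked and unmasked heads. For real $\kappa$, the class $\mathrm{MAHAT}^d_\kappa$ contains the languages recognized with $O(\log^d N)$ loops and $O(N^\kappa)$ padding.

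We rely on two standard gadgets (Merrill & Sabharwal, 2024; 2025a), both also used by Jerad et al.

- The **layer-norm hash** $\phi(x)$ is the unit vector in the direction $(x,1,-x,-1)$. It satisfies $\langle\phi(x),\phi(y)\rangle=1$ exactly when $x=y$. A head can therefore attend to the positions whose tuple of hashes equals a given query.
- A constant number of layers can write $\phi(p)$, $\phi(N)$, $\phi(\lfloor p/2\rfloor)$ and $p\bmod 2$ at each position $p$. We number BOS as position $0$.

### 2.3 Summing Machines

We describe our algorithm on a PRAM whose concurrent writes are added together.

**Definition 2.1.** A **summing machine** has numbered processors that execute one fixed program in lockstep. Each has a constant number of registers holding $O(\log N)$-bit integers. Initially it knows its number and $N$, and processor $i\le N$ knows $w_i$. A step is one of the following:

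- a local arithmetic operation, comparison or conditional assignment;
- a **keyed sum**, in which every processor supplies a key, a value and a query, and receives the sum of all values whose key equals its query.

Reading another processor's register is a special case of a keyed sum.

## 3 Parallel Recognition without Slashed Items

We first isolate the kind of ambiguity that matters (§3.1). We then give the algorithm (§3.2) and implement it on transformers (§3.3). Full proofs are in Appendix A.

### 3.1 Items and Spines

The algorithm uses very little about CFGs, so we state it more generally.

**Definition 3.1.** A **deduction system** consists of:

- a set of $M\le N^{O(1)}$ **items**, where item $u$ has an integer length $|u|\in[1,N]$;
- a set of **axioms**, which are items of length $1$;
- a set $\mathcal R$ of **rules** $(v,v',u)$, with premises $v,v'$ and conclusion $u$, such that $|u|=|v|+|v'|$.

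An item is **realizable** if it is an axiom or the conclusion of a rule with realizable premises.

For a CFG in CNF and a string $w$, the items are the triples $(i,\mathrm A,j]$ with $i<j$, of length $j-i$. The axioms are the items $(i-1,\mathrm A,i]$ with $\mathrm A\to w_i$. Each production $\mathrm A\to\mathrm{BC}$ gives the rules deriving $(i,\mathrm A,j]$ from $(i,\mathrm B,m]$ and $(m,\mathrm C,j]$. Then $w\in L(\mathcal G)$ exactly when $(0,\mathrm S,N]$ is realizable.

One parallel round of CKY evaluates the following bilinear map on vectors indexed by items:
$$(x\otimes y)_u=\sum_{(v,v',u)\in\mathcal R}x_v\,y_{v'} .$$
The system has **combination cost** $W$ if a summing machine with $W$ processors can evaluate this map, and its transpose in either argument, in $O(1)$ steps. We allow $O(\log N)$ steps of one-time preprocessing. If the rules are listed one per processor, then $W=O(|\mathcal R|+M)$.

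The **dependency graph** is a multigraph on the items. For each rule and each choice of one of its two premises, it has an edge from the conclusion to that premise, provided that the other premise is realizable. We call the other premise the **side premise** of the edge. Lengths strictly decrease along edges.

**Definition 3.2.** A **spine** is a path in the dependency graph. The **spine ambiguity** is the largest number of spines from one item $u$ to one realizable item $v$.

For a CFG, each such spine extends to a parse tree of $u$ containing $v$. An item occurs at most once in a parse tree, so distinct spines give distinct trees. Hence *the spine ambiguity is at most the largest number of parse trees of an item*. It can be far smaller, because it ignores ambiguity inside side premises. For example, an unambiguously delimited list of short phrases with two readings each has exponentially many parses but bounded spine ambiguity.

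### 3.2 Parallel Parsing

Fix a constant $c$, and aim at inputs of spine ambiguity at most $N^c$. Let $\delta$ be the reciprocal of a large integer, and set
$$b=\lceil\delta\log N\rceil,\qquad \Delta=2^b .$$
Choose a constant $h$ with $\Delta^h>MN^c$.

The algorithm maintains a set of **marked** items, with indicator vector $\chi$, and a set of **live** items. Its working graph consists of the dependency edges between live items whose side premise is marked. Matrices below are indexed by the live items, and vectors are restricted or extended by zeros as needed.

**Windows.** The **$j$-window** of an item $u$ is the number $\lceil |u|/2^j\rceil$. Let $D_j[u,v]$ count the working edges from $u$ to $v$ if both items have the same $j$-window, and let it be $0$ otherwise. The matrix
$$R_j=I+D_j+D_j^2+\cdots$$
counts paths inside $j$-windows, including empty paths. Note that $D_0=0$ and $R_0=I$.

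Neither matrix is ever written down. To apply $D_j$, let $\chi_j$ be $\chi$ restricted to lengths below $2^j$, and put $\widehat D_jx=\chi_j\otimes x+x\otimes\chi_j$. Every edge of $D_j$ is an edge of $\widehat D_j$, and every edge of $\widehat D_j$ changes the $j$-window by at most one. If $\Pi_0$ and $\Pi_1$ project onto the even and odd $j$-windows, it follows that
$$D_j=\Pi_0\widehat D_j\Pi_0+\Pi_1\widehat D_j\Pi_1 .\tag{1}$$

A path inside a $k$-window changes its $(k-1)$-window at most once. This gives the usual identity for inverting a block triangular matrix:
$$R_k=R_{k-1}+R_{k-1}(D_k-D_{k-1})R_{k-1}.\tag{2}$$
Unrolling (2) doubles the depth at every scale, so it does not give a fast algorithm by itself. Storing $R_k$ instead amounts to tabulating slashed items. We will use (2) only once per scale, and then replace it by a formula that does not mention $R_{k-1}$.

**Levels.** Fix $k$, and let $a(v)=(R_k^\top\mathbf 1)_v$ be the number of paths of $D_k$ that end at $v$. Suppose that $a(v)<\Delta^h$ for every live $v$. The **level** of $v$ is $\lfloor\log_\Delta a(v)\rfloor\in[0,h-1]$. Let $\Lambda_\ell$ project onto level $\ell$. For $j\le k$, define
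$$F_j=\sum_{\ell<h}\Lambda_\ell D_j\Lambda_\ell,\qquad G_j=\sum_{\ell<h}\Lambda_\ell R_j\Lambda_\ell .\tag{3}$$
Let $t=\lceil k/b\rceil$ and $j_i=\min(ib,k)$. For $1\le i\le t$, define
$$S_i=(F_{j_i}-F_{j_{i-1}})\,G_{j_i}.\tag{4}$$
We only use $k\le\lceil\log N\rceil$, so $t\le1/\delta$.

**Lemma 3.3 (Factorization).** *Each $S_i$ is a nonnegative integer matrix whose column sums are at most $\Delta^2$. Moreover,*
$$R_k=\sum_{r=0}^{h-1}G_k\big((D_k-F_k)G_k\big)^r,\qquad G_k=(I+S_1)(I+S_2)\cdots(I+S_t).\tag{5}$$

*Proof intuition.* A path changes level fewer than $h$ times. Within a level, fewer than $\Delta$ maximal paths lead to any given item. It is therefore affordable to record $\Delta$ checkpoints on each of them at each of $t$ scales.

The levels are a variant of heavy-path decomposition (Sleator & Tarjan, 1983). The tree structure of graphs with unique paths was exploited by Chytil et al. (1991) and by Allender & Lange (1998). What we need in addition is that the decomposition can be rebuilt in constant depth, without listing the edges. For this we use deterministic sparse recovery, with the moment test found, for instance, in Ganguly (2007).

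**Lemma 3.4 (Recovery).** *Let $Q=\Delta^2\lceil\log M\rceil+7$. There are at most $3Q^2$ explicit test vectors $z$ with the following property. Let $S$ be any nonnegative integer $M\times M$ matrix with column sums at most $\Delta^2$. Given the vectors $S^\top z$, a summing machine can list the nonzero entries of $S$, without repetition and in $Q^2$ slots per column, using $O(1)$ steps and $O(MQ^4)$ processors.*

> **Algorithm 1. Computing the chart**
>
> Mark the axioms and make every item live. For $k=1,\dots,\lceil\log N\rceil$:
>
> 1. **Mark.** Compute $y=\chi\otimes\chi$. Mark each live $u$ with $2^{k-1}<|u|\le2^k$ and $(R_{k-1}y)_u>0$.
> 2. **Count.** Compute $a=R_k^\top\mathbf 1$.
> 3. **Prune.** Remove from the live set every $v$ with $a(v)\ge\Delta^h$.
> 4. **Refactor.** Compute the levels. Apply each $S_i^\top$ to the test vectors using (3) and (4), and recover $S_i$. Store the live set, the levels and $S_1,\dots,S_t$.
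>
> In round $k$, apply $R_k$ through (2). Apply $R_j$, for $0<j<k$, through (5) with the data stored in round $j$.

**Lemma 3.5 (Correctness).** *Algorithm 1 marks only realizable items. If the spine ambiguity is at most $N^c$, it marks all of them.*

**Time complexity.** Formula (5) has bounded length and mentions only stored sparse matrices, projections and $D_k$. The depth of a round therefore does not grow with $k$.

**Space complexity.** A round runs $O(Q^2)$ matrix–vector products side by side, and $Q=O(N^{2\delta}\log N)$. Choosing $\delta$ small gives our main algorithmic result.

**Theorem 3.6.** *Fix $c,\varepsilon>0$, and consider deduction systems with $M$ items and combination cost $W$. Given the item lengths and the axioms, a summing machine runs Algorithm 1 in $O(\log N)$ steps with $O((W+M)N^\varepsilon)$ processors. In particular, it finds exactly the realizable items whenever the spine ambiguity is at most $N^c$.*

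### 3.3 Implementing the Algorithm on AHATs

For a CFG, a vector $x$ consists of one strictly upper triangular $(N+1)\times(N+1)$ matrix $x_{\mathrm A}$ per nonterminal. As Valiant (1975) observed,
$$(x\otimes y)_{\mathrm A}=\sum_{\mathrm A\to\mathrm{BC}}x_{\mathrm B}\,y_{\mathrm C}.$$
The two transposed maps are likewise sums of products $z_{\mathrm A}y_{\mathrm C}^\top$ and $x_{\mathrm B}^\top z_{\mathrm A}$, restricted to the upper triangle. Fast matrix multiplication is known to work in constant depth (Parekh et al., 2018). We prove the version we need.

**Lemma 3.7.** *For every $\varepsilon>0$, after $O(\log N)$ steps of preprocessing, a summing machine with $O(N^{\omega+\varepsilon})$ processors multiplies $N\times N$ matrices of $O(\log N)$-bit integers in $O(1)$ steps.*

Averaging attention can count the positions that carry a given key. This is enough to carry out keyed sums.

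**Lemma 3.8.** *Let $\kappa\ge1$ and $\varepsilon>0$. A summing machine with $O(N^\kappa)$ processors and $O(\log N)$ steps can be simulated by an MAHAT with $O(\log N)$ loops and $O(N^{\kappa+\varepsilon})$ padding.*

**Theorem 3.9.** *Let $\mathcal G$ be any CFG in CNF, and let $c,\varepsilon>0$. There is an MAHAT with $O(\log N)$ loops and $O(N^{\omega+\varepsilon})$ padding that rejects every string outside $L(\mathcal G)$ and accepts every string of $L(\mathcal G)$ of spine ambiguity at most $N^c$. In particular, it is correct whenever no substring has more than $N^c$ parse trees from any one nonterminal.*

The transformer can also tell whether its chart is complete, since this holds exactly when every item in the support of $\chi\otimes\chi$ is marked.

## 4 Parallel Recognition of Polynomially Ambiguous CFLs

### 4.1 Polynomially Ambiguous CFLs on Transformers

A bound on the ambiguity of the grammar gives the hypothesis of Theorem 3.9 on every input.

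**Theorem 4.1.** *For every $\varepsilon>0$,*
$$\mathrm{UCFL}\subseteq\mathrm{polyCFL}\subseteq\mathrm{MAHAT}^1_{\omega+\varepsilon}.$$
*Every language in $\mathrm{polyCFL}$ is also recognized by a deterministic EREW PRAM in time $O(\log^2N)$ with $O(N^{\omega+\varepsilon})$ processors.*

Unmasked heads are not essential. The simulation by causally masked heads in Merrill & Sabharwal (2025b) uses one copy of the sequence per layer, and this factor of $O(\log N)$ is absorbed by $N^\varepsilon$.

### 4.2 Optimality of the Exponent

The **$k$-clique hypothesis** states that there are no $k$ and $\eta>0$ for which $3k$-cliques in $n$-vertex graphs can be detected in time $O(n^{(\omega-\eta)k})$. Abboud et al. (2018) used it to show that Valiant's exponent is optimal for general CFGs. A variant of their reduction needs only cubic ambiguity.

**Proposition 4.2.** *There is a CFG of ambiguity at most $N^3$ whose language, under the $k$-clique hypothesis, cannot be recognized in serial time $O(N^{\omega-\varepsilon})$ for any $\varepsilon>0$.*

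The PRAM exponent in Theorem 4.1 is therefore conditionally optimal. So is the padding exponent among transformers whose heads perform equality lookups and uniform averages, as ours do, because sorting evaluates such heads in nearly linear time. Arbitrary attention may take quadratic time to evaluate. For it, the proposition only excludes padding exponents below $\omega/2$, and only if $\omega>2$.

## 5 Discussion

**What remains open.** Our theorems give no worst-case guarantee for exponentially ambiguous grammars. There a spine can change level polynomially often, and (5) no longer has bounded length. The obstacle resembles the transitive-closure bottleneck in parallel reachability; see Kogan & Parter (2026) for recent progress on that problem. For unambiguous grammars, a gap remains between $N^\omega$ and the $O(N^2)$ serial time of Earley (1970). We also prove no unconditional lower bound on padding.

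**Other formalisms.** Theorem 3.6 applies to every chart parser of the form in Definition 3.1. An example is a binary multiple context-free grammar without empty, erasing or unary rules, where the length of an item is the number of positions it covers. At polynomial spine ambiguity, logarithmic depth costs only $N^\varepsilon$ times the number of items and rule instances that serial CKY examines.

**Practicality.** The constants grow as $\varepsilon$ shrinks, and the best bounds on $\omega$ come from impractical algorithms. The saving in depth does not depend on those algorithms. Schoolbook multiplication gives $O(N^{3+\varepsilon})$ padding and Strassen's algorithm gives $O(N^{2.81})$, both with $O(\log N)$ loops. We make no claim that training finds these constructions.

## 6 Conclusion

For grammars of subexponential ambiguity, logarithmic-depth recognition needs neither a table of slashed items nor one padding symbol per CKY rule. The closure of the dependency graph can be kept in factored form and rebuilt in a constant number of layers whenever the scale doubles. A looped transformer can thus recognize these languages with essentially the space of one matrix product.

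## A Proofs

### A.1 Parallel Parsing

We use the following observation twice. If $u\to v$ is an edge of $D_k$, appending it maps the paths ending at $u$ injectively to nonempty paths ending at $v$. Hence
$$a(u)<a(v)\quad\text{for every edge }u\to v\text{ of }D_k.\tag{6}$$
The same inequality holds along edges of $D_j$ for $j\le k$, since $D_j$ is a subgraph of $D_k$.

**Proof of Lemma 3.3.** By (6), levels never decrease along a path. Call a path *flat* if its endpoints have the same level. All its items then have that level. Thus $F_j$ counts the flat edges inside $j$-windows, and $G_j$ counts the paths made of these edges.

*The identities.* A path of $D_k$ has at most $h-1$ edges that are not flat. Cutting it at those edges gives the first identity in (5).

A flat path inside a $j_i$-window either stays inside one $j_{i-1}$-window or has a unique first edge that changes the $j_{i-1}$-window. The edges that can play this role are counted by $F_{j_i}-F_{j_{i-1}}$. Therefore
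$$G_{j_i}=G_{j_{i-1}}+G_{j_{i-1}}(F_{j_i}-F_{j_{i-1}})G_{j_i}=G_{j_{i-1}}(I+S_i).$$
Since $G_0=I$ and $j_t=k$, the second identity follows.

*Sparsity.* Fix an item $v$ of level $\ell$. Call a flat path of $D_k$ ending at $v$ *maximal* if no flat edge of $D_k$ enters its first item. Suppose there are $m$ maximal paths.

If a maximal path $\pi$ starts at $u$, we can prepend any of the $a(u)\ge\Delta^\ell$ paths ending at $u$. The resulting path determines $\pi$, which is its longest flat suffix. All the resulting paths are therefore distinct, and
$$m\Delta^\ell\le a(v)<\Delta^{\ell+1}.$$
So $m<\Delta$.

Column $v$ of $S_i$ counts the flat paths that end at $v$, lie in the $j_i$-window of $v$, and begin with an edge that changes the $j_{i-1}$-window. The graph is acyclic, so each such path is a suffix of a maximal path. A $j_i$-window consists of at most $2^b=\Delta$ windows of scale $j_{i-1}$, and lengths decrease along a path. Each maximal path thus has fewer than $\Delta$ such suffixes. The column sum is at most $\Delta^2$. ∎

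**Proof of Lemma 3.4.** Number the items $1,\dots,M$. For $1\le q\le Q$, $0\le r<q$ and $e\in\{0,1,2\}$, take the test vector
$$z_u=u^e\cdot\mathbb 1[u\equiv r\pmod q].$$
Fix a column $v$ and a pair $(q,r)$. The tests provide the moments
$$\mu_e=\sum_{u\equiv r\ (\mathrm{mod}\ q)}S[u,v]\,u^e .$$
By the equality case of Cauchy–Schwarz, the residue class contains exactly one nonzero entry of the column if and only if $\mu_0>0$ and $\mu_0\mu_2=\mu_1^2$. That entry then has value $\mu_0$ and lies in row $\mu_1/\mu_0$. We place it in slot $(q,r)$.

Every nonzero entry is found in this way. Suppose $S[u,v]>0$, and let $Z$ be the product of $|u-u'|$ over the other nonzero rows $u'$ of the column. Then $1\le Z\le M^{\Delta^2}<2^Q$. Nair (1982) proved that $\mathrm{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge7$. Hence some $q\le Q$ does not divide $Z$, and so divides none of its factors $|u-u'|$. Modulo this $q$, the row $u$ is alone in its class.

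Finally, assign one processor to each pair of slots in a column. With one keyed sum, every slot learns whether an earlier slot holds the same row. If so, it is emptied. ∎

**Proof of Lemma 3.5.** *The stored formulas remain valid.* Two operations change the working graph in round $k$.

First, step 1 adds marks of length greater than $2^{k-1}$. Edges of $D_j$ have side premises of length below $2^j$, so $D_j$ is unchanged for $j<k$.

Second, step 3 removes items. By (6), a path of $D_j$ with $j\le k$ that ends at a surviving item consists entirely of surviving items. The new $R_j$ is therefore the principal submatrix of the old $R_j$ on the survivors, and $a$ is unchanged on them.

By induction, the formula stored in round $j$, with its input and output restricted to the current live set, always computes the current $R_j$. Identity (2) holds for every live set. After step 3 we have $a<\Delta^h$, so Lemmas 3.3 and 3.4 apply and step 4 stores a correct formula for $R_k$.

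*Soundness.* Suppose all items marked before round $k$ are realizable. If $y_v>0$, then $v$ is realizable. If $(R_{k-1}y)_u>0$, there is a path from $u$ to such a $v$ whose side premises are realizable. Applying its rules from $v$ upward shows that $u$ is realizable.

*Completeness.* Suppose the spine ambiguity is at most $N^c$. By soundness, the working graph is a subgraph of the dependency graph. Every realizable $v$ therefore has $a(v)\le MN^c<\Delta^h$ in every round, and is never pruned.

We show by induction that all realizable items of length at most $2^k$ are marked after round $k$. For $k=0$ these are the axioms. For $k\ge1$, let $u$ be realizable with $2^{k-1}<|u|\le2^k$, and fix a derivation of $u$. Starting at the root, move to a child of length greater than $2^{k-1}$ for as long as there is one.

The walk stays in one $(k-1)$-window and visits only live items. Its side premises have length below $2^{k-1}$, so they are marked by the induction hypothesis. Its last item $v$ has length at least $2$, and has two children of length at most $2^{k-1}$. These are also marked. Hence $R_{k-1}[u,v]>0$ and $y_v>0$. All terms are nonnegative, so $(R_{k-1}y)_u>0$ and $u$ is marked. ∎

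**Proof of Theorem 3.6.** Correctness is Lemma 3.5. For the resources, call a matrix *cheap* if it and its transpose can be applied to a vector in $O(1)$ steps with $O(W+MQ^2)$ processors. The following list has bounded nesting, so its constants do not depend on the round.

1. Projections are cheap. Each $D_j$ is cheap by (1) and the definition of $W$. Each $F_j$ is cheap by (3), since $h$ is constant.
2. A stored matrix $S_i$ is cheap. One processor per slot reads a coordinate of the vector, multiplies it by its entry, and contributes the result to a keyed sum.
3. In round $k$, each $R_j$ with $j<k$ is cheap. Indeed, (5) combines a bounded number of matrices from items 1 and 2.
4. The matrix $R_k$ is cheap by (2) and items 1 and 3.
5. The new matrices $S_i$, before they are recovered, are cheap by (3), (4) and items 1, 3 and 4.

Item 3 uses only stored data, so depth does not accumulate across rounds. Every vector that occurs arises from one with entries at most $M^2$ through a bounded number of matrices with polynomially bounded entries. All numbers thus have $O(\log N)$ bits.

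A round applies $O(1)$ cheap matrices to $O(Q^2)$ vectors in parallel and invokes Lemma 3.4 at most $1/\delta$ times. It takes $O(1)$ steps. Including the stored data of all rounds, the number of processors is
$$O(WQ^2+MQ^4+MQ^2\log N)=O\big((W+M)N^{9\delta}\big).$$
The parameters are computed from $N$ in $O(\log N)$ initial steps. Take $\delta\le\varepsilon/9$. ∎

### A.2 CFL Recognition on Transformers

**Proof of Lemma 3.7.** The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$, and it is approached by bilinear algorithms (Bürgisser et al., 1997, Ch. 15). Choose a rational bilinear algorithm for $d\times d$ matrices with $r$ multiplications, where $d\ge2$ and $d^2\le r\le d^{\omega+\varepsilon/2}$. After clearing denominators, it has integer coefficients and computes $\rho XY$ for a fixed positive integer $\rho$.

Let $s$ be a large constant and $g=\lceil(\log_dN)/s\rceil$. Extend the matrices by zeros to dimension $d^{gs}=O(N)$. The $g$-th tensor power of the algorithm multiplies $d^g\times d^g$ block matrices with $r^g$ block products. It has $O((rd^2)^g)$ coefficients, each a product of $g$ constants. These are polynomially bounded and can be tabulated in $O(\log N)$ steps.

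Apply this algorithm recursively to depth $s$. There are $s$ stages of linear combinations, one stage of scalar products, and $s$ further stages of linear combinations. Each stage has $O(r^{gs})$ entries, and each entry has at most $r^g$ terms. With one processor per term, a stage takes $O(1)$ steps. Finally, divide by $\rho^{gs}=N^{O(1)}$.

All intermediate values are polynomially bounded. The number of processors is
$$O(r^{g(s+1)})=O\big(N^{(\omega+\varepsilon/2)(1+1/s)}\big),$$
which is $O(N^{\omega+\varepsilon})$ for large $s$. ∎

**Proof of Lemma 3.8.** Let $\gamma\le\min(\varepsilon,1/3)$ be the reciprocal of an integer. Let $B=2^\beta$, where $\beta$ is $\gamma$ times the bit length of $N$, rounded up. Then $B=\Theta(N^\gamma)$. If the machine has $P$ processors, we use more than $\max((P+1)B,B^3)$ positions, for which $O(N^{\kappa+\varepsilon})$ padding suffices.

Between instructions, the residual stream holds only a constant number of bits and hashes. Feedforward layers can compute any fixed function of the bits, and can copy or clear a hash depending on a bit.

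*Stacks.* A hash $\phi(x)$ acts as a stack holding the bits of $x$. To pop, attend to position $x$ and read $\phi(\lfloor x/2\rfloor)$ and $x\bmod2$. To push a bit $e$, attend to the position $p$ with $\lfloor p/2\rfloor=x$ and $p\bmod 2=e$, and read $\phi(p)$. To test whether $x=0$, read whether position $x$ is BOS. Each operation takes $O(1)$ layers.

*Arithmetic.* We spend $O(\log N)$ initial loops on tables.

1. Every position computes $\phi(B)$ by starting from $1$ and pushing a zero for every $1/\gamma$ pops of $N$. Copies of $B$ then serve as counters for $\beta$ iterations.
2. Every position splits its own index into $O(1)$ base-$B$ digits, each stored as a hash. Call its three lowest digits $x,y,z$.
3. It computes $x+y$ and $x-y$ bit by bit, with carry and borrow. From now on, any position can add, subtract or compare two digits in $O(1)$ layers. It attends to the positions whose two lowest digits match, all of which hold the same answer.
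4. Using these lookups, it computes $xy$ by shift-and-add. If $z\neq0$, it also computes the quotient and remainder of $xB+y$ by $z$ through binary long division.

Each item takes $O(\log N)$ stack operations and lookups. A machine register is a sign and $O(1)$ digits. With these tables, the classical multi-digit algorithms (Knuth, 1997, §4.3.1) perform every local instruction in $O(1)$ layers.

*Processors.* Processor $\pi\ge1$ is simulated redundantly by the $B$ positions $\pi B+\tau$ with $0\le\tau<B$. These positions know $\pi$ and $\tau$ from their digits. They obtain the digits of $N$, and the symbol $w_\pi$ if $\pi\le N$, by lookups.

*Keyed sums.* We treat each sign and each digit place of the values separately. Position $\pi B+\tau$ is *active* if the value of $\pi$ has the current sign and its current digit exceeds $\tau$. The required sum of digits is then the number $m$ of active positions whose key equals the query.

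Use an equality head on the sign and digits of the key. Additional query and key coordinates give BOS the same score as a match and give all other inactive positions a lower score. The head then averages over BOS and the $m$ matches. Averaging the indicators of "not BOS" and "BOS" gives
$$\Big(\frac{m}{m+1},\ \frac1{m+1}\Big).$$
Normalizing this pair together with its negative gives $\phi(m)$. Since $m\le PB$, a lookup at position $m$ returns the digits of $m$. Local arithmetic combines the $O(1)$ partial sums.

*Control.* Heads write to scratch slots. After its result has been copied out, a scratch slot is erased by repeating the head with the opposite output sign, before the head's inputs change. Every position stores the same finite program counter. The looped block contains one sub-block per instruction, including those of the initial phase, and only the current instruction changes the registers. After the machine halts, the block acts as the identity. A final head copies the output bit to EOS.

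All hashed integers are polynomially bounded, so logarithmic precision separates them. The total number of loops is $O(\log N)$. ∎

**Proof of Theorem 3.9.** The deduction system of $\mathcal G$ and $w$ has $M=O(N^2)$ items. Its lengths and axioms are computed in $O(1)$ steps. By Lemma 3.7, its combination cost is $O(N^{\omega+\varepsilon/3})$.

Since $\omega\ge2$, Theorem 3.6 runs Algorithm 1 in $O(\log N)$ steps with $O(N^{\omega+2\varepsilon/3})$ processors. Accept exactly when $(0,\mathrm S,N]$ is marked. Lemma 3.5 gives both guarantees, and Lemma 3.8, applied with $\varepsilon/3$, gives the transformer. The last assertion follows from the bound after Definition 3.2. ∎

### A.3 Polynomially Ambiguous CFLs

**Proof of Theorem 4.1.** The standard conversion to CNF does not increase the number of parse trees of any string. We may therefore take a polynomially ambiguous grammar in CNF with no useless nonterminals.

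For each nonterminal $\mathrm A$, fix a derivation $\mathrm S\Rightarrow^*x\mathrm Ay$ with terminal strings $x,y$. Distinct parse trees of $(i,\mathrm A,j]$ extend to distinct parse trees of $xw_{(i,j]}y$, which has length at most $N+O(1)$. So there is a constant $c$ such that, on every input, every item has at most $N^c$ parse trees. Theorem 3.9 applies.

An EREW PRAM performs a keyed sum in $O(\log N)$ time with linearly many processors. It sorts keys and queries together (Cole, 1988) and then takes segmented prefix sums. Simulating the machine from the proof of Theorem 3.9 gives the PRAM bound. ∎

**Proof of Proposition 4.2.** Over the alphabet $\{0,1,[\,,\,],\#\}$, take the productions
$$\mathrm S\to\mathrm W\,[\,\mathrm X\,]\,\mathrm W,\qquad
\mathrm X\to\alpha\mathrm X\beta\ \mid\ \#\mathrm Y\#\mathrm Y\#,\qquad
\mathrm Y\to\alpha\mathrm Y\beta\ \mid\ ]\,\mathrm W\,[\ ,$$
where $(\alpha,\beta)$ ranges over $(0,0),(0,1),(1,0)$. The nonterminal $\mathrm W$ generates every string by an unambiguous right-linear grammar.

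A parse tree is determined by the positions of the three symbols $\#$ produced by $\mathrm X$. Indeed, the bits produced by $\mathrm X$ and $\mathrm Y$ are exactly the maximal runs of bits next to those three symbols. So the ambiguity is at most $N^3$.

Let a simple graph on $n$ vertices be given. For each $k$-clique $C$, let $x_C\in\{0,1\}^n$ indicate its vertices. Let $y_C\in\{0,1\}^n$ indicate the vertices that fail to be adjacent to some member of $C$; these include the members of $C$. Then $\langle x_C,y_{C'}\rangle=0$ exactly when $C\cup C'$ is a $2k$-clique.

Let $w$ concatenate, over all $k$-cliques $C$, the blocks
$$[\ \mathrm{reverse}(x_C)\ \#\ y_C\ ].$$
A parse of $w$ selects three blocks $C_1,C_2,C_3$ in this order. The two occurrences of $\mathrm Y$ check that $\langle y_{C_1},x_{C_2}\rangle=0$ and $\langle y_{C_2},x_{C_3}\rangle=0$. The nonterminal $\mathrm X$ checks that $\langle x_{C_1},y_{C_3}\rangle=0$. Hence $w$ is in the language exactly when the graph has a $3k$-clique.

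The string has length $O(n^{k+1})$ and can be built in that time. A recognizer running in time $O(N^{\omega-\varepsilon})$, where we may assume $\varepsilon<1$, would detect $3k$-cliques in time $O(n^{(k+1)(\omega-\varepsilon)})$. For large $k$ this is $O(n^{(\omega-\varepsilon/2)k})$, contradicting the hypothesis. ∎
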